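# CLOSING THE TRAIN–INFERENCE MISMATCH IN DISCRETE DIFFUSION: CONSTANTLY MANY STEPS AT CUBIC WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete diffusion model is trained on corrupted data but run on its own samples, and drawing many tokens at once pulls these two state distributions apart. Their discrepancy is known as the **Mirror Gap**. We show that this gap can be *closed* by the choice of noising process alone. For every sequence length $L$ and every step budget $T$ above an absolute constant, we construct one data-independent Markov noising process with the following guarantee. For every data distribution, and every factorized denoiser whose ELBO is within $\Delta$ of the best possible, the unmodified ancestral sampler stays within total variation $O(1/T)+\sqrt{\Delta/2}$ of the training distribution at all times. This bound does not depend on $L$. The noise couples tokens, and for a fixed alphabet and budget its states have $\widetilde O(L^3)$ bits. We also show that this cubic cost is *necessary*. Under any data-independent noise, an ELBO-optimal ancestral sampler with $M$ logits per step needs $\Omega(L/(M^{1/3}\log M))$ steps to keep its accumulated gap below $1/2$ on every distribution. Both results are information-theoretic; we do not claim that the required denoiser is efficient to compute or learn.

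## 1 INTRODUCTION

Discrete diffusion models rest on two components (Sohl-Dickstein et al., 2015; Austin et al., 2021). A **noising process**, fixed before any data are seen, turns clean sequences into training states. A **factorized denoiser**, fitted with an evidence lower bound (ELBO), then runs this process backwards, drawing all tokens of the next state independently. When few steps are used, the independent draws lose dependence between tokens. Even a perfectly trained model then reaches states unlike those it was trained on.

Anonymous (2026) name this discrepancy the **Mirror Gap**. They find that linear classifiers detect it almost perfectly in large models, and that reducing it improves generation. They also prove that the stepwise errors used in standard analyses need not determine it. Their paper ends by suggesting that the noise itself should be chosen with inference states in view. We take up that suggestion in its strongest form:

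> *Can one noising process keep a few-step sampler on its training distribution, for all data? If so, at what cost?*

Existing theory points to a negative answer. In the worst case over data and accurate denoisers, masked noise requires $\widetilde\Omega(L)$ denoiser calls, and uniform or Gaussian noise requires $\widetilde\Omega(\sqrt L)$ (Chen et al., 2025; Xun & Price, 2026; Chen & Wang, 2026). The Gaussian rate was recently attained by a specialized sampler, at the provably necessary cost of amplifying score errors polynomially (Chen et al., 2026). Work that redesigns the noise for few-step generation has instead argued that it must be adapted to the data (Bartosh et al., 2026).

We prove that the answer is yes, and determine how the cost grows with $L$. **Theorem 1** gives a data-independent noising process under which $O(1/\varepsilon)$ ancestral steps keep the total variation Mirror Gap below $\varepsilon+\sqrt{\Delta/2}$ at all times, for every distribution and every length. Here $\Delta$ is the excess training loss, summed over tokens and steps. The loss and the sampler are the usual ones, but the noise couples tokens and lengthens the state. **Theorem 2** is a lower bound for the ELBO-optimal ancestral sampler under every data-independent noising process. Together they show that, for a fixed alphabet, keeping the accumulated gap small in constantly many steps takes $\widetilde\Theta(L^3)$ logits per step.

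## 2 Discrete Diffusion with General Noise

### 2.1 Noising Processes and Training States

Let $q$ be a distribution on $\mathcal V^L$, where $|\mathcal V|\ge2$. A **$T$-step noising process** is a Markov chain

$$\mathbf x=\mathbf z_0\to\mathbf z_1\to\cdots\to\mathbf z_T$$

whose kernels do not depend on $q$, and for which the law of $\mathbf z_T$ given $\mathbf x$ does not depend on $\mathbf x$. Each state is a string of tokens over finite alphabets. The kernels may couple tokens, and the string length may vary with time. We write $Q_j$ for the law of $\mathbf z_j$ when $\mathbf x\sim q$.

The **length** $L'$ of the process is the largest number of tokens in a state. Its **width** $M$ is the largest sum of alphabet sizes over the tokens of a state. Thus $M$ bounds the number of logits output in one denoiser call. Both maxima include $\mathbf z_0$. Masked and uniform diffusion have $L'=L$ and $M=\Theta(L|\mathcal V|)$.

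### 2.2 Ancestral Sampling and Inference States

A factorized denoiser is a family of product kernels $p_j(\mathbf z'\mid\mathbf z)=\prod_\ell p_j^\ell(z'^\ell\mid\mathbf z)$. The **ancestral sampler** draws $\mathbf z_T\sim Q_T$ and applies $p_T,\dots,p_1$ in turn. We write $P_j$ for the law of its state at time $j$.

Up to a term independent of $p$, the negative ELBO is

$$\mathcal L(p)=-\sum_{j=1}^T\sum_\ell\mathbb E\ln p_j^\ell(z_{j-1}^\ell\mid\mathbf z_j).$$

It is minimized by the **oracle denoiser** $p^\star$, the product of the token marginals of the true reverse kernel. The **excess loss** of $p$ is

$$\Delta\overset{\rm def}{=}\mathcal L(p)-\mathcal L(p^\star)=\sum_{j=1}^T\mathbb E_{\mathbf z\sim Q_j}D_{\rm KL}\big(p_j^\star(\cdot\mid\mathbf z)\,\|\,p_j(\cdot\mid\mathbf z)\big).\tag{1}$$

This quantity measures learning error only. It contains no factorization error.

## 3 The Cumulative Mirror Gap

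We measure the Mirror Gap by $\mathrm{MG}_j=\mathrm{TV}(Q_j,P_j)$. This bounds the discriminative and Voronoi gaps of Anonymous (2026), and controls their centroid gap for bounded representations.

A small gap at each separate time still allows every trajectory to leave the training distribution at some random time. We therefore add up the gaps created by single oracle steps taken from exact training states:

$$\delta_j\overset{\rm def}{=}\mathrm{TV}(Q_{j-1},Q_jp_j^\star),\qquad \mathrm{CG}(q)\overset{\rm def}{=}\sum_{j=1}^T\delta_j.\tag{2}$$

We call $\mathrm{CG}$ the **cumulative Mirror Gap**. For the oracle sampler, the triangle inequality gives $\mathrm{CG}\le2\sum_j\mathrm{MG}_j$. Conversely, $\mathrm{CG}$ controls whole trajectories of every well-trained denoiser, however that denoiser behaves away from its training states.

**Proposition 1.** *For every factorized denoiser with excess loss $\Delta$,*

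$$\max_j\mathrm{MG}_j\le\mathrm{CG}+\sqrt{\Delta/2}.$$

*Moreover, for any sets of states $B_0,\dots,B_T$, its sampler satisfies*

$$\Pr(\mathbf z_j\in B_j\text{ for some }j)\le\sum_jQ_j(B_j)+\mathrm{CG}+\sqrt{\Delta/2}.$$

*Proof.* Modify each sampler as follows. On reaching $\mathbf z$ at time $j-1$, it survives with probability $\min\{1,Q_{j-1}(\mathbf z)/(Q_jp_j^\star)(\mathbf z)\}$, taken to be zero if the denominator vanishes. Otherwise it enters an absorbing dead state.

By induction, the surviving mass $A_j$ of the oracle sampler satisfies $A_j\le Q_j$ pointwise. Step $j$ therefore kills mass at most $\delta_j$. By the chain rule and data processing, the KL divergence from the modified oracle path law to the modified learned one is at most (1). Pinsker's inequality bounds their total variation distance by $\sqrt{\Delta/2}$. Hence, for any set $B$,

$$P_j(B)\ge A_j(B)-\sqrt{\Delta/2}\ge Q_j(B)-\mathrm{CG}-\sqrt{\Delta/2}.$$

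For the second claim, make the same comparison on the event of surviving and avoiding every $B_j$. Under the oracle, this event has probability at least $1-\mathrm{CG}-\sum_jQ_j(B_j)$. □

## 4 Closing the Train–Inference Mismatch

**Theorem 1** (informal)**.** *Fix the alphabet. For every $L$ and every $T$ above an absolute constant, there is a $T$-step noising process with $\mathrm{CG}(q)=O(1/T)$ for all $q$. Its noisy states have $L^3\,\mathrm{poly}(T,\log L)$ bits.*

*Proof sketch.* A state consists of a register and a hash seed. The register initially holds a noisy codeword of the randomly padded data, and is erased at a random time. A small fraction of registers hold an exact codeword. When one of these is erased, the new seed is chosen to give that codeword an unusually small hash value.

At an erased state, the oracle denoiser must account for this rare event. Its mean prediction is a superposition of all codewords, each weighted by its probability divided by its hash value. A codeword dominates this superposition with probability proportional to its probability under the data. When that happens, independent token draws write it into the register with the noise law used in training. The weaker codewords become statistically invisible, because the same step discards the seed. See App. A for the formal statement and proof. □

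The sampler reaches the right states by the wrong transitions. In the forward process, almost every erased codeword is independent of the seed that follows it. In the sampler, the seed selects the codeword. The pathwise KL divergence is in fact at least $L^3$ for every $q$ (Claim A.4.1), so a bound through that divergence could not establish the theorem.

## 5 The Cost of Closing the Mismatch

**Theorem 2** (informal)**.** *If a $T$-step noising process of width $M$ has $\mathrm{CG}(q)\le1/2$ for all $q$, then*

$$T=\Omega\left(\frac{L\ln|\mathcal V|}{M^{1/3}\ln M}\right).$$

*Proof sketch.* Take the data to be a random codebook of random exponential size. Training states are rarely close to the threshold at which a codeword becomes identifiable. A sampler that stays on training states must therefore gain about $L/T$ nats about one codeword in a single step. Before this jump, the most likely codeword typically has posterior weight at most about $T/L$. Such a codeword contributes about $(T/L)^2$ nats per logit, which forces $M(T/L)^2\gtrsim L/T$. See App. B for the formal statement and proof. □

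**Corollary 1** (Cubic width)**.** *Fix an alphabet, $\varepsilon\in(0,1/2]$, and an integer $T\ge C/\varepsilon$, where $C$ is a large absolute constant. As $L\to\infty$, the least width of a $T$-step noising process with $\sup_q\mathrm{CG}(q)\le\varepsilon$ is $\Omega(L^3/\ln^3L)$ and $O(L^3\ln^4L)$.*

This follows directly from the two formal statements. Theorem 2 also limits models of the usual size. With a fixed alphabet and $O(L)$ tokens per state, no choice of noise keeps the cumulative gap below $1/2$ for all data in $o(L^{2/3}/\ln L)$ steps. With a polynomially large vocabulary, the formal statement gives a lower bound of order $\sqrt L/\ln L$.

## 6 Related Work

**Train–inference alignment.** Earlier remedies train on self-generated states (Bengio et al., 2015; Asada & Miwa, 2025), or steer and resample at inference time (Anonymous, 2026). The distinction between state marginals and paths made in the latter work is our starting point. Bartosh et al. (2026) learn a data-dependent forward process suited to factorized reversal. Our process is fixed in advance and matches only the state marginals.

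**Step complexity.** For random-order masking, pathwise analysis bounds the factorization error by $(\lceil L/T\rceil-1)\ln|\mathcal V|$ (Lavenant & Zanella, 2025; see also Li & Cai, 2025). Sharper bounds hold for data with small total or dual total correlation (Chen et al., 2025; Chen & Wang, 2026). The worst-case query bounds cited in Section 1 cover all samplers for a specific noise. Theorem 2 covers all noises for the ancestral sampler, under the cumulative criterion. Its hard instances, random codebooks of unknown rate, come from Xun & Price (2026) and Chen & Wang (2026).

**Hashing and covering.** Dividing weights by uniform hash values to isolate a sample is the precision sampling technique from streaming algorithms (Andoni et al., 2011; Jowhari et al., 2011). The invisibility of a weak random codeword is a form of soft covering (Wyner, 1975; Han & Verdú, 1993), which we prove by the usual truncated second moment method. We also use pairwise independent hashing (Carter & Wegman, 1979) and small-bias codes (Naor & Naor, 1993). Our contribution is a noising process for which the ELBO minimizer carries out precision sampling by itself, while remaining on its training distribution.

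## 7 Discussion

Parallel token draws need not cause a substantial train–inference mismatch. Under one fixed noising process, ordinary training and ordinary sampling stay aligned for all data, in a number of steps independent of the sequence length. The resource that replaces steps is the width of the state, and cubic width is both necessary and sufficient up to logarithms.

The construction is not a practical recipe. Its oracle denoiser involves a sum over exponentially many codewords even for simple data, and we give no efficient way to approximate it. The excess loss $\Delta$ is summed over all tokens of the enlarged state. The guarantee is in total variation rather than KL, and the dependence of the width on $T$ is not optimized. It remains open whether the rate $1/T$ is optimal at polynomial width, and what the exact trade-off is when $T$ grows polynomially with $L$.

## A A Noising Process That Closes the Gap

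### A.1 Statement and Parameters

**Theorem 1** (Formal statement)**.** *There are absolute constants $C$ and $T_0$ with the following property. Let $T\ge T_0$ and $d=\lceil L\log_2|\mathcal V|\rceil$. There is a $T$-step noising process on $\mathcal V^L$ whose states $\mathbf z_1,\dots,\mathbf z_T$ are binary strings of length at most $Cd^3T^{25}\ln^4(dT)$, with $\mathbf z_T$ uniform, such that*

$$\delta_j\le C/T^2\qquad\text{for every }q\text{ and every }j.$$

*Consequently, every factorized denoiser with excess loss $\Delta$ satisfies*

$$\max_j\mathrm{TV}(Q_j,P_j)\le C/T+\sqrt{\Delta/2}.$$

**Proof notation.** Notation is local to each appendix, and implicit constants are absolute. Set

$$\gamma=1/T,\quad n=T^3d,\quad N=n-d,\quad\theta=\sqrt{2n\ln2},\quad m=\lceil n^3T^{16}\ln^4n\rceil,$$

$$\Lambda=1+2n\ln2,\quad\zeta=\theta\Lambda/\sqrt m,\quad\rho=2\sqrt{n/m},\quad K=\theta T^2\ln n.$$

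For large $T_0$, substitution gives

$$\rho K^2\le3\gamma^4,\quad K^2/\sqrt m\le\gamma^4,\quad4K/\sqrt m\le1/n,\quad\zeta\le\gamma^2,\quad T\rho\le\gamma/2.\tag{3}$$

A quantity is *negligible* if it is at most $n^{O(1)}e^{-\Omega(Td)}$. Such quantities are at most $\gamma^4$ for large $T_0$. Note that $\gamma^2n=Td$ and $m\le n^{O(1)}$.

For $b\in[-1,1]^m$, let $\Pi(b)$ be the product law on $\{\pm1\}^m$ with mean $b$. Bounding each coordinate's KL divergence by its $\chi^2$ divergence and applying Pinsker's inequality gives

$$\mathrm{TV}(\Pi(b),\Pi(b'))\le\|b-b'\|_2\qquad\text{if }\|b'\|_\infty\le1/2.\tag{4}$$

Distances between finite measures are in total variation norm.

### A.2 Construction

**Atoms and codewords.** An *atom* is a string $a\in\mathbb F_2^n$. To turn $\mathbf x$ into an atom, encode it injectively in $d$ bits and append $N$ uniform *padding* bits. Let $\mu$ be the resulting law when $\mathbf x\sim q$. Then $\mu(a)\le2^{-N}$, and $\mu(a)$ does not depend on the padding.

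Choose $g_1,\dots,g_m\in\mathbb F_2^n$, and put $\mathsf C(a)_\ell=(-1)^{g_\ell\cdot a}$ and $c_a=\mathsf C(a)/\sqrt m$. We require

$$|\langle c_a,c_{a'}\rangle|\le\rho\quad(a\ne a'),\qquad\sum_{e\in\mathbb F_2^N}c_{(x,e)}=0\quad(x\in\mathbb F_2^d).\tag{5}$$

For uniform independent $g_\ell$, Hoeffding's inequality shows that the first condition fails with probability at most $2^{n+1}e^{-2n}$. The second holds whenever every $g_\ell$ has a nonzero padding part, which fails with probability at most $m2^{-N}$. Fix a choice satisfying both.

**Registers.** For $y\in\{\pm1\}^m$, set $\mathrm{Dec}(y)=a$ if $a$ is the unique maximizer of $\langle y,c_a\rangle$ and the maximum is at least $(1+\gamma)\theta$. If there is no such $a$, call $y$ *blank*. In particular, $\mathrm{Dec}(\mathsf C(a))=a$.

Let $\varrho$ be the probability law with density proportional to $s^{-2}$ on $[(1+2\gamma)\theta,T\theta]$. Define:

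- $\nu_\perp$ as $\Pi(0)$ conditioned on being blank;
- $\nu_a$ as $\int\Pi(sc_a)\,\varrho(ds)$ conditioned on $\mathrm{Dec}(y)=a$ and $y\ne\mathsf C(a)$.

**Claim A.2.1** (Decoding and symmetry)**.** *Both conditionings remove negligible mass. The laws $\nu_\perp$ and $\sum_a\mu(a)\nu_a$ have mean zero.*

*Proof.* Under any product law, Hoeffding's inequality bounds each one-sided deviation of size $t$ in $\langle y,c_a\rangle$ by $e^{-t^2/2}$. Under $\Pi(0)$, the register is therefore blank except with probability $2^ne^{-(1+\gamma)^2\theta^2/2}$.

Under $\Pi(sc_a)$ with $s$ in the support of $\varrho$, atom $a$ misses the threshold with probability at most $e^{-\gamma^2\theta^2/2}$. Every other correlation has mean at most $T\theta\rho\le\gamma\theta/2$. Some other atom thus reaches the threshold with probability at most $2^ne^{-(1+\gamma/2)^2\theta^2/2}$. Finally, $y=\mathsf C(a)$ has probability at most $(3/4)^m$. All these bounds are negligible.

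Coordinatewise multiplication by $\mathsf C(a')$ preserves $\nu_\perp$ and maps $\nu_a$ to $\nu_{a+a'}$. When $a'=(0,e)$, it also preserves $\sum_a\mu(a)\nu_a$. Averaging over $e$ and using (5) shows that both means vanish. □

**Seeds.** Identify atoms with distinct nonzero elements of the field $\mathbb F$ of size $2^{3n}$. Label the field elements by $0,\dots,2^{3n}-1$. A *seed* $\sigma=(\sigma_1,\sigma_2)\in\mathbb F^2$ is stored as $6n$ bits and defines $h_\sigma(a)=\sigma_1a+\sigma_2$. Under the uniform seed law $\upsilon$, these hash values are uniform and pairwise independent.

To *plant* an atom $a$, first draw $u\in(0,1)$ from the density

$$w(u)=\frac1{\Lambda\max\{u,2^{-2n}\}}.$$

Then draw $\sigma_1$ uniformly and choose $\sigma_2$ so that $h_\sigma(a)=\lfloor2^{3n}u\rfloor$. The planted seed has density $W_\sigma(a)$ relative to $\upsilon$, where $W_\sigma(a)$ is the average of $w$ over $2^{-3n}[h_\sigma(a),h_\sigma(a)+1]$. Since $a\ne0$, each of $\sigma_1$ and $\sigma_2$ is uniform. Every bit of a planted seed is therefore unbiased.

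**Forward chain.** States are pairs $\mathbf z=(y,\sigma)$. For $1\le j\le T-1$, set

$$\beta_j=\left(\frac{j-1}{T-2}\right)^2.$$

1. At step $1$, pad $\mathbf x$ to an atom $a$. With probability $\zeta$ set $y=\mathsf C(a)$, and otherwise draw $y\sim\nu_a$. Draw a uniform seed.
2. At step $2\le j\le T-1$, a blank register is redrawn from $\nu_\perp$. A nonblank register is *erased*, meaning redrawn from $\nu_\perp$, with probability $(\beta_j-\beta_{j-1})/(1-\beta_{j-1})$. Otherwise it is kept. If this step erases an exact codeword $\mathsf C(a)$, the new seed is planted at $a$. In every other case the new seed is fresh and uniform.
3. At step $T$, all bits are redrawn uniformly.

None of these kernels depends on $q$. Given the $g_\ell$, paths can be simulated from $\mathbf x$ in polynomial time up to negligible error. The simulator knows $a$, so it never needs to decode, and it may omit the conditionings.

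### A.3 One Reverse Step

Fix $2\le j\le T-1$ and define

$$r_j=1-\frac{\beta_{j-1}}{\beta_j},\qquad\eta_j=\zeta r_j,\qquad Z_\sigma=\sum_a\mu(a)W_\sigma(a).$$

We have $r_j=(2j-3)/(j-1)^2$, so

$$\gamma\le r_j\le1,\qquad\beta_jr_j^2\le4/(T-2)^2.\tag{6}$$

A nonblank register has law $\mathsf S=\sum_a\mu(a)[(1-\zeta)\nu_a+\zeta\delta_{\mathsf C(a)}]$. Thus

$$Q_j=(1-\beta_j)\,\mathsf S\otimes\upsilon+\beta_j\,\nu_\perp\otimes\big[(1-\eta_j+\eta_jZ_\sigma)\upsilon\big],\tag{7}$$

and $Q_1=\mathsf S\otimes\upsilon$.

We can now compute $p_j^\star$. At a nonblank state, it copies the register and draws a uniform seed. At a blank state, the previous register was blank, a noisy codeword, or an exact codeword. The first two cases contribute mean zero by Claim A.2.1. In each case, the previous seed is conditionally independent of the current state and has unbiased bits. Hence, by Bayes' rule, at a blank state

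$$p_j^\star(\cdot\mid y,\sigma)=\Pi(b_\sigma)\otimes\upsilon,\qquad b_\sigma=\frac{\eta_j\sum_a\mu(a)W_\sigma(a)\mathsf C(a)}{1-\eta_j+\eta_jZ_\sigma}.\tag{8}$$

The next claim removes the weak codewords from this superposition.

**Claim A.3.1** (Weak codewords are invisible)**.** *Let $(v_a)$ be nonnegative random variables, with arbitrary dependence. Suppose that $\mathbb Ev_a\le n2^{-N}$ for every $a$, and that almost surely*

$$\sum_av_a\le2K,\qquad\sum_av_a^2\le(1-\gamma)^2\theta^2.$$

*Put $v=\sum_av_ac_a$. For every fixed $b=sc_{a_0}$ with $0\le s\le2K$,*

$$\mathrm{TV}\big(\mathbb E\,\Pi(b+v),\Pi(b)\big)=O(\gamma^2).$$

*Proof.* By (3) and (5), all entries of $b$ and $b+v$ have magnitude at most $1/n$, and $\|v\|_2^2\le(1-\gamma)^2\theta^2+1$. Let $F_v=d\Pi(b+v)/d\Pi(b)$.

Under $\Pi(b+v)$, the variable $\ln F_v$ is a sum of independent terms. The $\ell$th term has range at most three times the magnitude of the $\ell$th entry of $v$. The KL divergence between two signs has second derivative $1/(1-t^2)$ in the first mean $t$. The sum therefore has mean at most

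$$\frac{\|v\|_2^2}{2(1-n^{-2})}\le(1-\gamma)^2n\ln2+1.$$

This is at least $\gamma n/2$ below $\tau=(1-\gamma)n\ln2$. By Hoeffding's inequality, $\ln F_v>\tau$ has negligible probability. Consequently, the function

$$F(y)=\mathbb E_v\big[F_v(y)\mathbf 1\{F_v(y)\le e^\tau\}\big]$$

has $\Pi(b)$-mean one minus a negligible quantity.

Let $v'$ be an independent copy of $v$. All entries of $b$ have the same magnitude. Multiplying the coordinatewise second moments and using $1+t\le e^t$ gives

$$\mathbb E_{\Pi(b)}F_vF_{v'}\le\exp\left(\frac{\langle v,v'\rangle}{1-s^2/m}\right).$$

With $I=\sum_av_av'_a$, we have $\langle v,v'\rangle\le I+4\rho K^2\le I+12\gamma^4$ and $\mathbb EI\le2Kn2^{-N}$. On the event $I>\gamma^4$, we instead bound the mean of the truncated product by $e^\tau$. Markov's inequality yields

$$\mathbb E_{\Pi(b)}F^2\le e^{26\gamma^4}+2KnT^4e^\tau2^{-N}=1+O(\gamma^4),$$

because $e^\tau2^{-N}=2^{-(T^2-1)d}$. Hence $\mathbb E_{\Pi(b)}|F-1|=O(\gamma^2)$. Restoring the negligible truncated mass proves the claim. □

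Write $\overline\Pi_s=\sum_a\mu(a)\Pi(sc_a)$. The following claim says that one factorized step restores the mass removed by one forward step.

**Claim A.3.2** (Recovery of erased mass)**.** *With $r=r_j$,*

$$\mathrm{TV}\Big(\mathbb E_{\sigma\sim\upsilon}\Pi(b_\sigma),\ (1-r)\Pi(0)+r\int\overline\Pi_s\,\varrho(ds)\Big)=O(r^2).$$

*Proof.* Write $\eta=\eta_j$. By (6), errors of order $\gamma^2$ or $r\gamma$ are $O(r^2)$. We omit atoms with $\mu(a)=0$.

*Step 1: amplitudes.* Let $\xi_a$ be independent and uniform on $(0,1)$, and put

$$U_a=2^{-3n}(h_\sigma(a)+\xi_a),\qquad s_a=\frac{r\theta\mu(a)}{U_a}.$$

The $U_a$ are uniform and pairwise independent. Thus $s_a$ has density $r\theta\mu(a)s^{-2}$ on $[r\theta\mu(a),\infty)$. The left endpoint is below $n^{-2}$.

With $\hat s_a=\eta\sqrt m\,\mu(a)W_\sigma(a)$, equation (8) reads

$$b_\sigma=\frac{\sum_a\hat s_ac_a}{1-\eta+m^{-1/2}\sum_a\hat s_a}.$$

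Except with probability $2^{-n}$, every $U_a$ is at least $2^{-2n}$. The density $w$ varies by a factor of at most $1+2^{-n}$ on each cell, and $\eta\sqrt m=r\theta\Lambda$. On this event, therefore, $|\hat s_a-s_a|\le2^{-n}s_a$ for all $a$.

*Step 2: tiny amplitudes and normalization.* Define

$$v^0=\sum_{s_a<n^{-2}}s_ac_a,\quad X^0=\sum_{s_a<n^{-2}}s_a,\quad v^1=\sum_{s_a\ge n^{-2}}s_ac_a,\quad X^1=\sum_{s_a\ge n^{-2}}s_a.$$

The law of $s_a$ does not depend on the padding, so (5) gives $\mathbb Ev^0=0$. By pairwise independence, both $\mathbb E\|v^0\|_2^2$ and $\operatorname{Var}X^0$ are at most $r\theta n^{-2}\le\gamma^4$. Since $n^{-2}\le r\theta$,

$$\mathbb EX^0\le r\theta\sum_a\mu(a)\ln\frac1{\mu(a)}\le r\theta\Lambda=\eta\sqrt m.$$

The deterministic number $\lambda=(1-\eta+\mathbb EX^0/\sqrt m)^{-1}$ therefore lies in $[1,1+2\gamma^2]$.

Some $s_a$ exceeds $\theta T^2$ with probability at most $\gamma^2$. The amplitudes in $[n^{-2},\theta T^2]$ have expected sum at most $4\theta\ln n$. Hence $\Pr(X^1>K)\le5\gamma^2$.

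Let $E$ be the event that $X^1\le K$ and every $U_a\ge2^{-2n}$. Then $\Pr(E^c)=O(\gamma^2)$. On $E$, writing $\epsilon=2^{-n}(X^0+K)$ and comparing numerators and denominators,

$$\|b_\sigma-\lambda v^1\|_2\le2(\|v^0\|_2+\epsilon)+\frac{4K}{\sqrt m}\big(|X^0-\mathbb EX^0|+K+\epsilon\big).$$

By (3), the right side has expectation $O(\gamma^2)$. By (4), we may therefore replace $\mathbb E\,\Pi(b_\sigma)$ by $\mathbb E[\Pi(\lambda v^1);E]$ at cost $O(\gamma^2)$.

*Step 3: at most one strong atom.* Put $t_a=\lambda s_a\mathbf 1\{s_a\ge n^{-2}\}$, so that $\lambda v^1=\sum_at_ac_a$. Let $H=\{a:t_a\ge\theta/4\}$. Then

$$\mathbb E|H|=4\lambda r,\qquad\mathbb E\big[|H|(|H|-1)\big]\le(4\lambda r)^2.\tag{9}$$

Put $l_a=t_a\mathbf 1\{a\notin H\}$. These variables are pairwise independent and satisfy

$$\sum_a\mathbb El_a^2\le\lambda r\theta^2/4,\qquad\mathbb El_a\le2\theta\mu(a)\ln(\theta n^2)\le n2^{-N}.$$

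Each $l_a^2$ is below $\theta^2/16$. If $\sum_al_a^2>\theta^2/4$, it follows that $\sum_{a\ne a'}l_a^2l_{a'}^2\ge3\theta^4/64$. This last sum has expectation at most $(\lambda r\theta^2/4)^2$. Therefore the event

$$G=E\cap\{|H|\le1\}\cap\Big\{\sum_al_a^2\le\theta^2/4\Big\}$$

has $\Pr(G^c)=O(r^2)$.

*Step 4: removing the weak atoms.* Apply Claim A.3.1 with $b=0$ and $v_{a'}=l_{a'}\mathbf 1\{G,H=\varnothing\}$. This replaces $\mathbb E[\Pi(\lambda v^1);G,H=\varnothing]$ by $\Pr(G,H=\varnothing)\Pi(0)$ at cost $O(\gamma^2)$.

Next fix $a$ and condition on a value of $U_a$ for which $\theta/4\le t_a\le2K$. Larger values cannot occur on $G$. Pairwise independence preserves the bound on $\mathbb El_{a'}$ for $a'\ne a$. Apply the claim with $b=t_ac_a$ and $v_{a'}=l_{a'}\mathbf 1\{G,H=\{a\}\}$. Integrating over $U_a$ and summing over $a$ costs $O(\gamma^2)\,\mathbb E|H|$.

Thus $\mathbb E\,\Pi(b_\sigma)$ is within $O(r^2)$ of

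$$\Pr(G,H=\varnothing)\,\Pi(0)+\sum_a\mathbb E\big[\Pi(t_ac_a);G,H=\{a\}\big].$$

*Step 5: the law of the strong atom.* The measure $\Pr(G,H=\{a\},t_a\in ds)$ on pairs $(a,s)$ is dominated by

$$\lambda r\theta\,\mu(a)s^{-2}\,ds,\qquad s\ge\theta/4.\tag{10}$$

Their total masses differ by $\mathbb E|H|-\Pr(G,|H|=1)$, which is $O(r^2)$ by (9). The ranges $s>T\theta$ and $(1-\gamma)\theta<s<(1+2\gamma)\theta$ have mass $O(r\gamma)$ under (10). We discard them and use (10) on the two remaining ranges.

For $s\le(1-\gamma)\theta$, apply Claim A.3.1 to a single $\mu$-distributed atom of amplitude $s$. It replaces $\overline\Pi_s$ by $\Pi(0)$ at cost $O(\gamma^2)$. The range $[(1+2\gamma)\theta,T\theta]$ contributes $r(1+O(\gamma))\int\overline\Pi_s\,\varrho(ds)$. Comparing total masses, the coefficient of $\Pi(0)$ is $1-r+O(r^2)$. □

### A.4 Marginal and Pathwise Errors

*Proof of Theorem 1.* The state $\mathbf z_1$ determines $\mathbf x$, so $\delta_1=0$. Every bit of $Q_{T-1}$ is unbiased, so $Q_Tp_T^\star$ is uniform. Equation (7) and Claim A.2.1 then give $\delta_T=O(\gamma^2)$.

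Let $2\le j\le T-1$. The seed law in (7) is within $\eta_j\le\gamma^2$ of $\upsilon$. By (8), $Q_jp_j^\star$ is therefore within $O(\gamma^2)$ of

$$\big[(1-\beta_j)\mathsf S+\beta_j\,\mathbb E_{\sigma\sim\upsilon}\Pi(b_\sigma)\big]\otimes\upsilon.$$

By Claim A.2.1, the identity $\beta_{j-1}=(1-r_j)\beta_j$, and the bound $\zeta\le\gamma^2$, the law $Q_{j-1}$ is within $O(\gamma^2)$ of

$$\Big[(1-\beta_j)\mathsf S+\beta_j\Big((1-r_j)\Pi(0)+r_j\int\overline\Pi_s\,\varrho(ds)\Big)\Big]\otimes\upsilon.$$

Claim A.3.2 and (6) give $\delta_j=O(\beta_jr_j^2+\gamma^2)=O(T^{-2})$. Each noisy state has $m+6n=O(d^3T^{25}\ln^4(dT))$ bits. The final assertion follows from Proposition 1. □

**Claim A.4.1** (The pathwise error is large)**.** *For every $q$, the forward path law $\mathbf Q$ and the oracle sampler's path law $\mathbf P$ satisfy $D_{\rm KL}(\mathbf Q\|\mathbf P)\ge d^3$.*

*Proof.* Let $B$ be the event that, for some $2\le j\le T-1$, the state $\mathbf z_j$ is blank with $\|b_\sigma\|_\infty\le1/2$ and the register of $\mathbf z_{j-1}$ is an exact codeword. By (8), $\mathbf P(B)\le T2^n(3/4)^m\le e^{-m/4}$.

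Under $\mathbf Q$, some atom $a$ is planted with probability $\zeta$. Given this, the draw $u$ exceeds $2^{-N}$ with probability at least $1/3$, and then $\mu(a)W_\sigma(a)\le1$. Every other hash value is conditionally uniform, so $Z_\sigma$ has conditional mean at most $2$. Markov's inequality gives $\|b_\sigma\|_\infty\le2\eta_jZ_\sigma\le1/2$ with conditional probability at least $1/2$.

Hence $\mathbf Q(B)\ge\zeta/6$. Data processing gives $D_{\rm KL}(\mathbf Q\|\mathbf P)\ge\zeta m/24-\ln2\ge d^3$. □

## B A Lower Bound for Every Noising Process

### B.1 Statement and Hard Instances

**Theorem 2** (Formal statement)**.** *There is an absolute constant $c>0$ with the following property. Let $D=L\ln|\mathcal V|$. If a $T$-step noising process of width $M$ and length $L'$ has $\mathrm{CG}(q)\le1/2$ for every $q$, then*

$$T\ge\frac{cD}{M^{1/3}\ln M}\qquad\text{and}\qquad T\ge\frac{cD}{(\sqrt{L'}+\ln M)\ln M}.$$

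**Proof notation.** Put $\Gamma=\ln M$ and $R=D/(T\Gamma)$. We will choose a small absolute constant $\kappa\le1/2$, and then a large constant $C_1$ depending on $\kappa$. If $R<C_1\Gamma$, both conclusions hold, since $\Gamma=O(M^{1/3})$. We therefore assume $R\ge C_1\Gamma$. In particular, $M\ge D$ and $D$ is large. Set

$$g=\frac{\kappa D}{T},\qquad\omega=\frac1{\kappa R}\le1,\qquad\iota=M^{-2},\qquad\alpha=\frac1{3\Gamma},\qquad J_*=\frac{\alpha g}{176}=\frac{\kappa R}{528}\ge1.$$

Implicit constants below do not depend on $\kappa$ or $C_1$.

**Setting.** Let $\overline Q_j$ be the training law for uniform data, and define

$$w_j(\mathbf x,\mathbf z)=\frac{\Pr(\mathbf z_j=\mathbf z\mid\mathbf x)}{\overline Q_j(\mathbf z)}.$$

For fixed $\mathbf z$ in the support of $\overline Q_j$, this has mean one under uniform $\mathbf x$. Outside the support, set $w_j=0$.

Draw $k$ uniformly from $\{1,\dots,k_*\}$, where $k_*=\lfloor D/2\rfloor$. Let $q$ be the empirical law of $2^k$ independent uniform sequences $a_1,\dots,a_{2^k}$. Define

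$$S_j=\{\mathbf z:w_j(a_i,\mathbf z)\ge2^ke^g\text{ for some }i\}.$$

Then $S_T=\varnothing$. Also $Q_0(S_0)=1$, because $w_0(a_i,a_i)=e^D\ge2^ke^g$. By the definition of $\delta_j$,

$$Q_{j-1}(S_{j-1})\le\delta_j+Q_j(S_j)+\Phi_j,\qquad\Phi_j\overset{\rm def}{=}\sum_{\mathbf z\notin S_j}Q_j(\mathbf z)\,p_j^\star(S_{j-1}\mid\mathbf z).$$

Summing over $j$ and averaging over $q$ gives

$$\sum_{j=1}^T\mathbb E\,\Phi_j\ge1/2.\tag{11}$$

To bound this sum from above, fix $j$ and $\mathbf z$ with $\overline Q_j(\mathbf z)>0$. Write

$$w(\mathbf x)=w_j(\mathbf x,\mathbf z),\qquad u_i=2^{-k}w(a_i),\qquad Z=\sum_iu_i,$$

so that $Q_j(\mathbf z)=\overline Q_j(\mathbf z)Z$.

Index the logits by pairs $e=(\ell,v)$ of a token position and a value. Let

$$f_e(\mathbf x)=\Pr(z_{j-1}^\ell=v\mid\mathbf z_j=\mathbf z,\mathbf x),$$

choosing any distribution over $v$ when $w(\mathbf x)=0$. Put $\varphi_{ie}=u_if_e(a_i)$ and $Y_e=\sum_i\varphi_{ie}$. When $Z>0$, the oracle kernel $\Pi=p_j^\star(\cdot\mid\mathbf z)$ is the product law with marginals $\pi_e=Y_e/Z$.

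Define the *influence* of codeword $i$ by

$$J_i=\frac1Z\sum_e\frac{\varphi_{ie}^2}{Y_e},$$

with $0/0=0$. Let $E$ be the event $\max_iu_i\le\omega$. Unless stated otherwise, expectations are over $k$ and the codewords.

### B.2 How Much One Codeword Can Move the Sampler

**Claim B.2.1** (Critical weights are rare)**.** *For $0<A<B$,*

$$\mathbb E\sum_iu_i\mathbf 1\{A<u_i\le B\}\le\frac{1+\log_2(B/A)}{k_*},\qquad\Pr(E^c)\le\frac2{\omega k_*}.$$

*Proof.* The first expectation equals $\mathbb E_{\mathbf x}[w\Pr_k(A<2^{-k}w\le B)]$, with $\mathbf x$ uniform. At most $1+\log_2(B/A)$ values of $k$ qualify, and $\mathbb E_{\mathbf x}w=1$. For the second inequality, a union bound gives

$$\Pr(E^c)\le\frac1{k_*}\mathbb E_{\mathbf x}\sum_{k\ge1}2^k\mathbf 1\{2^k<w/\omega\}\le\frac2{\omega k_*}.\qquad\square$$

**Claim B.2.2** (Total influence is small)**.**

$$\mathbb E\Big[Z\sum_iJ_i;E\Big]=O\left(\frac{\Gamma}{D}\min\{M\omega,L'\}+\frac1M\right).$$

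*Proof.* Fix $e$ and $k$, and put $\psi_i=\varphi_{ie}\mathbf 1\{u_i\le\omega\}$. These variables are independent. Their sum $Y$ has mean

$$F_k=\mathbb E_{\mathbf x}\big[wf_e\mathbf 1\{w\le\omega2^k\}\big].$$

This formula defines a nondecreasing sequence in $[0,1]$ for all integers $k$. Splitting $w$ into dyadic ranges and using $f_e\le1$,

$$V_k\overset{\rm def}{=}\mathbb E\Big[\sum_i\psi_i^2\,\Big|\,k\Big]\le\omega\sum_{t\ge0}2^{-t}(F_{k-t}-F_{k-t-1}).\tag{12}$$

The ratio $\sum_i\psi_i^2/Y$ is always at most $Y$, so its mean is at most $F_k$. If $F_k>0$, the event $Y\ge F_k/2$ contributes at most $2V_k/F_k$ to this mean. By Chebyshev's inequality, its complement contributes at most $(F_k/2)(4V_k/F_k^2)$. Distinguishing $F_k<\iota$ from $F_k\ge\iota$, we obtain

$$\mathbb E\Big[\frac{\sum_i\psi_i^2}{Y}\,\Big|\,k\Big]\le\iota+\frac{8V_k}{F_k+\iota}.$$

Now use (12), the inequality $F_k\ge F_{k-t}$, and telescoping:

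$$\sum_k\frac{V_k}{F_k+\iota}\le2\omega\sum_{k\in\mathbb Z}\frac{F_k-F_{k-1}}{F_k+\iota}\le2\omega\ln(1+1/\iota).$$

On $E$ we have $\psi_i=\varphi_{ie}$. Averaging over $k$ and summing over at most $M$ logits gives the bound $O(M\omega\Gamma/D+1/M)$.

For the bound involving $L'$, use $\varphi_{ie}\le Y_e$ when $u_i>\iota$, and $\varphi_{ie}\le\iota$ otherwise. On $E$, this gives

$$Z\sum_iJ_i\le L'\sum_iu_i\mathbf 1\{\iota<u_i\le1\}+M\iota.$$

Claim B.2.1 completes the proof. □

**Claim B.2.3** (Small influence prevents a jump)**.** *Let $G$ be the event that $E$ holds, $1/M\le Z\le\Gamma$, and $\max_iJ_i\le J_*$. Then*

$$\mathbb E[Z\,\Pi(S_{j-1});G]\le1/M.$$

*Proof.* For each $i$, let $\widetilde\Pi_i$ be the product law whose marginals $\tilde\pi_e$ are proportional, within each token, to

$$\widetilde Y_e=Y_e-\varphi_{ie}+\iota.$$

Given $k$, this law is independent of $a_i$. For every fixed $\mathbf z'$, Markov's inequality gives

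$$\Pr_{a_i}\big(w_{j-1}(a_i,\mathbf z')\ge2^ke^g\big)\le2^{-k}e^{-g}.$$

Let $B_i=\{\mathbf z':\Pi(\mathbf z')>e^{g/2}\widetilde\Pi_i(\mathbf z')\}$. Changing measure separately for each $i$ and summing,

$$\mathbb E\Big[\Pi\Big(S_{j-1}\setminus\bigcup_iB_i\Big);G\Big]\le e^{-g/2}.\tag{13}$$

It remains to bound $\Pi(B_i)$ on $G$. If token $\ell$ has $M_\ell$ values, then for $e=(\ell,v)$,

$$\frac{\pi_e}{\tilde\pi_e}\le\max\{1,u_i/\iota\}\left(1+\frac{M_\ell\iota}{Z}\right).\tag{14}$$

When $u_i\le\iota$, multiplying over tokens gives $\Pi/\widetilde\Pi_i\le\exp(M\iota/Z)\le\exp(1)$, so $B_i$ is empty. At most $Z/\iota\le\Gamma M^2$ indices remain. For each of them, (14) is at most $M^3=\exp(1/\alpha)$.

For $0\le t\le\exp(1/\alpha)$ we have

$$t^{1+\alpha}\le1+(1+\alpha)(t-1)+11(\sqrt t-1)^2.$$

For $t\le4$, this follows from $t^\alpha\le1+\alpha(t-1)$ and $(t-1)^2\le9(\sqrt t-1)^2$. For $t\ge4$, it follows from $t^\alpha\le\exp(1)$ and $(\sqrt t-1)^2\ge t/4$. Applying it to each token gives

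$$\mathbb E_{\mathbf z'\sim\Pi}\left(\frac{\Pi(\mathbf z')}{\widetilde\Pi_i(\mathbf z')}\right)^{\alpha}\le\exp\Big(11\sum_e\big(\sqrt{\pi_e}-\sqrt{\tilde\pi_e}\big)^2\Big).$$

Normalizing two nonzero vectors $y,y'$ leaves them at distance at most $2\|y-y'\|_2/\|y\|_2$. Apply this within each token to the square roots of $Y_e$ and $\widetilde Y_e$. Both roots are at least $\sqrt{Y_e-\varphi_{ie}}$, and exceed it by at most $\varphi_{ie}/\sqrt{Y_e}$ and $\sqrt\iota$, respectively. Hence

$$\sum_e\big(\sqrt{\pi_e}-\sqrt{\tilde\pi_e}\big)^2\le\frac4Z\sum_e\Big(\frac{\varphi_{ie}^2}{Y_e}+\iota\Big)\le4(J_i+1).$$

Markov's inequality now gives

$$\Pi(B_i)\le\exp\big(44(J_*+1)-\alpha g/2\big)=\exp(44-\kappa R/12).$$

Together with (13) and $Z\le\Gamma$, this bounds the expectation in the claim by

$$\Gamma e^{-g/2}+\Gamma^2M^2\exp(44-\kappa R/12).$$

Since $R\ge C_1\Gamma$ and $g=\kappa R\Gamma$, this is at most $1/M$ for large $C_1$. □

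*Proof of Theorem 2.* We bound $\mathbb E[Z\,\Pi(S_{j-1});\mathbf z\notin S_j]$, noting that $\mathbf z\notin S_j$ means $\max_iu_i<e^g$.

Let $Z'=\sum_iu_i\mathbf 1\{u_i\le1\}$. Given $k$, this is a sum of independent variables in $[0,1]$ with total mean at most one. Therefore $\mathbb E\exp(Z')\le\exp(2)$, and so $\mathbb E[Z';Z'>\Gamma]=O(\Gamma/M)$.

By Claim B.2.1, the event $E^c$ contributes at most

$$\mathbb E\sum_iu_i\mathbf 1\{1<u_i\le e^g\}+\Gamma\Pr(E^c)+\mathbb E[Z';Z'>\Gamma]=O\left(\frac gD+\frac{\Gamma}{\omega D}+\frac\Gamma M\right).$$

The first two terms in the last expression equal $\kappa/T$. The third is at most $\Gamma/D=1/(RT)\le\kappa/T$.

On $E$ we have $Z=Z'$. The cases $Z<1/M$ and $Z>\Gamma$ then contribute $O(\Gamma/M)$, and $G$ contributes at most $1/M$ by Claim B.2.3. In the remaining case some $J_i$ exceeds $J_*$. By Claim B.2.2, this contributes at most

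$$\frac1{J_*}\mathbb E\Big[Z\sum_iJ_i;E\Big]=O\left(\frac1{\kappa^2T}\min\Big\{\frac M{R^3},\frac{L'}{R^2}\Big\}+\frac1M\right).$$

These estimates hold for every $j$ and $\mathbf z$. Averaging over $\mathbf z\sim\overline Q_j$, summing over $j$, and using (11),

$$\frac12\le O(\kappa)+O(\kappa^{-2})\min\Big\{\frac M{R^3},\frac{L'}{R^2}\Big\}.$$

Choose $\kappa$ so that the first term is at most $1/4$. Then $R=O(M^{1/3})$ and $R=O(\sqrt{L'})$. Substituting $R=D/(T\ln M)$ gives both conclusions. □
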